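# Which Pareto Frontiers Can a Combinatorial Experiment Have?

Claude

*Autonomous unpublished manuscript*

## Abstract

In a combinatorial bandit with full-bandit feedback, regret $n^{1-\alpha}$ buys estimation error $n^{-(1-\alpha)/2}$ for gaps between base arms in the linear span of the super arms (Xie, Cao and Xu, 2026). We ask what the Pareto frontiers of the other gaps look like when the rewards are independent Bernoulli variables. The optimal error always has order $n^{-\beta(\alpha)}$, where $\beta$ is continuous and has finitely many pieces $p+q(1-\alpha)$ with rational $p,q\ge0$. One algorithm attains this order for all gaps at once. Outside the span, $\beta\le1/6$. Our main result is a converse: on $0\le\alpha\le2/9$, every such function is the frontier of some gap in some family of super arms. On any interval $[0,\alpha_0]$ with $\alpha_0<1/2$, the same holds for every such function bounded by $(1-2\alpha)/6$. Thus every rational exponent up to $1/6$ occurs, and the set of Pareto optimal regret levels can have arbitrarily many connected components.

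## 1 Introduction

A platform that tests several interventions at once often records only their total effect. It wants to keep regret small, and it also wants to learn how the individual interventions compare. Xie, Cao and Xu (2026) study this conflict in combinatorial multi-armed bandits. They estimate gaps between base arms whose indicator vectors lie in the span of the super arms, and they find one law for all these gaps: the error scales as the inverse square root of the regret. Every regret level between $\sqrt n$ and $n$ is then Pareto optimal.

Their Appendix G sets the other base arms aside as not estimable. This is correct for arbitrary reward distributions, because shifting the rewards by a vector orthogonal to all super arms changes no observation. Independent Bernoulli rewards, which their lower bound uses, cannot be shifted in this way. A count of successes then carries information in its higher moments, and a gap outside the span may be estimable. We ask which trade-offs between regret and error such a gap can have. Our contributions are as follows.

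1. **An Optimal Algorithm for Every Gap.** We determine the smallest error under a regret budget, up to constants, for every family and every gap. A single index policy with a minimum-distance estimator attains it (Theorem 4.1).
2. **Necessary Conditions on the Frontier.** On a logarithmic scale, every frontier is a rational polygonal curve whose pieces have nonnegative coefficients. Outside the span, its exponent is at most $1/6$ (Theorem 5.1).
3. **Realization of Frontiers.** These conditions are also sufficient for regret budgets between $n^{7/9}$ and $n$. For slow enough rates they are sufficient down to any budget $n^{1/2+\eta}$ with $\eta>0$ (Theorem 6.1). The proof encodes a system of polynomial inequalities in a family of super arms. The horizon sets the tolerance of some inequalities, and the regret budget sets the tolerance of the others.

## 2 Related Literature

Erraqabi et al. (2017) and Simchi-Levi and Wang (2025) study the conflict between reward and estimation in multi-armed bandits. The latter establish the square-root law that Xie, Cao and Xu (2026) extend to combinatorial actions. Ma, Cai and Wei (2026) give a general geometric treatment for confidence intervals. They obtain the square-root law for finite-armed and linear bandits, and a single smoothness-dependent power for Hölder bandits. We are not aware of an earlier classification of the frontiers that a class of bandit problems can have.

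That higher moments of sums can identify parameters which means cannot is a classical idea in network tomography (Vardi, 1996; Lawrence, Michailidis and Nair, 2007; Thoppe, 2012). Slow rates caused by nearly equal parameters are familiar from mixtures. The rate for $k$ components is $n^{-1/(4k-2)}$ (Heinrich and Kahn, 2018), and it is $n^{-1/(2k)}$ for $k$ equally weighted atoms (Hundrieser et al., 2025). Ho and Nguyen (2019) relate such rates to the solvability of polynomial systems. Our bound $\beta\le1/6$ is a moment-matching argument of this kind. The exponents in these results are reciprocals of even integers, and there is no regret constraint.

We also borrow the modulus of continuity of Donoho and Liu (1991), and the principle that semialgebraic sets look polyhedral on a logarithmic scale (Alessandrini, 2013). An exploration bonus inversely proportional to the number of plays was used for a different purpose by Simchi-Levi, Zheng and Zhu (2022). Encoding arithmetic in a combinatorial structure is in the spirit of Mnëv (1988), although we do not use his construction.

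## 3 Problem Formulation

### 3.1 Models

There are $d$ base arms. The family $\mathcal M$ consists of at least two super arms, each containing $m$ base arms, and $\theta_M$ is the indicator vector of $M$. The rewards $w_t(e)$ are independent Bernoulli variables with means $\mu(e)$, where $\mu\in[0,1]^d$ is unknown. In round $t\le n$ the learner selects $M(t)\in\mathcal M$ and observes only $\sum_{e\in M(t)}w_t(e)$.

Write $\bar\mu_M=\theta_M^\top\mu$ and $\Delta_M(\mu)=\max_{M'}\bar\mu_{M'}-\bar\mu_M$. The regret of a policy $\pi$ is $\mathcal R_\mu(n,\pi)=\mathbb E\sum_t\Delta_{M(t)}(\mu)$. A *gap* is a difference $c^\top\mu=\mu(e)-\mu(e')$ with $e\ne e'$. It is *spanned* if $c\in\operatorname{span}\{\theta_M\}$.

Throughout, $n$ is large. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on the family, but not on the horizon, the regret budget or the means.

### 3.2 Pareto Optimality

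Fix a gap. The smallest worst-case error under a regret budget $R$ is

$$
\mathcal E^*(n,R)=\inf_{(\pi,\hat\Delta)}\Big\{\sup_\mu\mathbb E|\hat\Delta-c^\top\mu|\;:\;\sup_\mu\mathcal R_\mu(n,\pi)\le R\Big\}.
$$

**Definition 3.1 (Frontier).** The gap has *frontier* $\beta:[0,\frac12]\to[0,\infty)$ if, for every sufficiently large constant $C_0$,

$$
\mathcal E^*(n,C_0n^{1-\alpha})\asymp n^{-\beta(\alpha)}\quad\text{uniformly in }\alpha .
$$

A level $\alpha$ is *Pareto optimal* if $\beta(\alpha')<\beta(\alpha)$ for all $\alpha'\in(\alpha,\frac12]$.

**Definition 3.2 (Profile).** A *profile* on an interval $[0,\alpha_0]\subseteq[0,\frac12]$ is a continuous function with finitely many affine pieces, each of the form $p+q(1-\alpha)$ with rational $p,q\ge0$.

Such a piece corresponds to the error $n^{-p}R^{-q}$. By continuity, a profile is either identically zero or everywhere positive.

## 4 Algorithm and Theory

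Let $P_{\mu,M}\in\mathbb R^{m+1}$ be the distribution of the count observed on $M$. The distance between two such distributions is comparable to

$$
D_M(\mu,\mu')=\max_{1\le r\le m}\Big|\sum_{e\in M}\big(\mu(e)^r-\mu'(e)^r\big)\Big| .
$$

A learner with budget $R$ can afford about $\min\{n,R/\Delta_M\}$ plays of $M$. We therefore call $(\mu,\mu')$ *$\kappa$-confusable* if

$$
D_M(\mu,\mu')^2\le\kappa\Big(\frac1n+\frac{\Delta_M(\mu)}R\Big)\qquad\text{for all }M\in\mathcal M,
$$

and *confusable* if this holds with $\kappa=1$. For real $n,R\ge1$, define

$$
\omega(n,R)=\max\big\{|c^\top(\mu-\mu')|:(\mu,\mu')\text{ is confusable}\big\}.
$$

The following algorithm plays every super arm about as often as it can afford.

> **Algorithm 1.** Input: $\alpha\in[0,\frac12]$, $\mathcal M$, $n$.
>
> 1. Set $B=n^{1-\alpha}$ and play each super arm once.
> 2. In each remaining round, play a maximizer of $\bar Y_M+B/N_M$, where $N_M$ is the number of plays of $M$ so far and $\bar Y_M$ is their average count.
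> 3. Let $\hat P_M$ be the final empirical distribution of the counts on $M$. Choose $\hat\mu\in[0,1]^d$ minimizing $\max_MN_M\|\hat P_M-P_{\hat\mu,M}\|^2$.
> 4. Output $c^\top\hat\mu$ for every gap.

**Theorem 4.1.** *For every gap and every $R\ge1$, we have $\mathcal E^*(n,R)\gtrsim\omega(n,R)$. For every $\alpha\in[0,\frac12]$ and every $\mu$, Algorithm 1 has regret $O(n^{1-\alpha})$ and expected error $O(\omega(n,n^{1-\alpha}))$ for every gap.*

Multiplying $R$ by a constant changes $\omega$ by at most a constant factor (Lemma A.2), so the two bounds match. The proof is in Appendix A.

## 5 Conditions on the Pareto Frontier

The function $\omega$ is semialgebraic and monotone. In Appendix B we deduce the following restrictions.

**Theorem 5.1.** *Every gap has a frontier $\beta$, and $\beta$ is a profile. If the gap is spanned, then $\beta(\alpha)=(1-\alpha)/2$. Otherwise $\beta\le1/6$.*

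The spanned case is the law of Xie, Cao and Xu (2026), without logarithmic factors.

## 6 Pareto Frontiers of Different Super-Arm Structures

We now state the main result. Put

$$
\psi(\alpha)=\min\Big\{\frac16,\ \max\Big\{\frac{1-3\alpha}2,\ \frac{1-2\alpha}6\Big\}\Big\}.
$$

Note that $\psi=1/6$ on $[0,\frac29]$, and that $\psi>0$ on $[0,\frac12)$.

**Theorem 6.1.**

*(a) Let $0<\alpha_0<\frac12$, and let $\beta$ be a profile on $[0,\alpha_0]$ with $\beta\le\psi$. There are a family $\mathcal M$ and a gap whose frontier equals $\beta$ on $[0,\alpha_0]$.*

*(b) For every rational $q\in(0,\frac16]$, there are a family and a gap with frontier $q(1-\alpha)$ on all of $[0,\frac12]$.*

**Corollary 6.2.**

1. *The restrictions of frontiers to $[0,\frac29]$ are exactly $(1-\alpha)/2$ and the profiles bounded by $1/6$.*
2. *Without a regret constraint, the minimax rates of gaps are exactly $n^{-1/2}$ and $n^{-q}$ with rational $q\in[0,\frac16]$.*
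3. *Let $\alpha_0<\frac12$. Every finite union of intervals $[s,t)\subseteq[0,\alpha_0)$ with rational endpoints is the set of Pareto optimal levels in $[0,\alpha_0)$ for some gap.*

*Proof.* Part 1 combines Theorems 5.1 and 6.1. Part 2 is the case $\alpha=0$, since regret never exceeds $mn$. For part 3, take a positive profile that is proportional to $1-\alpha$ on each given interval and constant between them. Multiply it by a rational number small enough to bring it below $\psi$. ∎

The proof of Theorem 6.1 passes through systems of polynomial inequalities. Let $\sqrt n\le R\le n$, and put

$$
\varepsilon_1=n^{-1/2},\qquad\varepsilon_2=R^{-1/2}.
$$

A *form* is a homogeneous integer polynomial whose degree is $1$ or at least $3$. A *program* is a finite set of forms in variables $h\in\mathbb R^K$, each labelled *free* or *costly*. A point $h$ is *feasible* if $|Q(h)|\le\varepsilon_1$ for every free form $Q$ and $|Q(h)|\le\varepsilon_2$ for every costly form $Q$. The program *computes* a function $F(n,R)\ge n^{-1/6}$ if, for some fixed $\gamma>0$:

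- every feasible $h$ satisfies $|h_1|\lesssim F$;
- some feasible $h$ satisfies $h_1=F$ and $\|h\|\lesssim n^{-\gamma}$.

We call $h_1$ the output. The first lemma turns a profile into a program, and the second turns a program into a bandit.

**Lemma 6.3.** *Let $\beta$ be a positive profile on $[0,\alpha_0]$ with $\beta(\alpha)\le\min\{\frac16,\frac{1-\alpha}4\}$. Some program computes a function $F$ with $F(n,n^{1-\alpha})=n^{-\beta(\alpha)}$ on $[0,\alpha_0]$. For rational $q\in(0,\frac16]$, some program without free forms computes $R^{-q}$.*

**Lemma 6.4.** *If a program computes $F$, then there are a family and a gap such that, for $\sqrt n\le R\le n$,*

$$
F\lesssim\omega(n,R)\lesssim F+\min\{nR^{-3/2},\ n^{1/6}R^{-1/3}\}.
$$

*If the program has no free forms, then also $\omega(n,R)\lesssim F+R^{-1/6}$.*

The difficulty in Lemma 6.4 lies in the free forms. Testing one to accuracy $n^{-1/2}$ takes order $n$ plays, so the super arms that test it must be nearly optimal. The means, however, are chosen adversarially. We repeat the tests in many blocks of arms, and show that every hard instance has a block in which the tests cost almost no regret.

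*Proof of Theorem 6.1.* The zero profile is realized by two base arms that belong to the same super arms, since their means can be exchanged. For a positive profile, we have $\psi\le\min\{\frac16,\frac{1-\alpha}4\}$, so both lemmas apply. At $R=n^{1-\alpha}$, the extra term in Lemma 6.4 equals $\min\{n^{-(1-3\alpha)/2},n^{-(1-2\alpha)/6}\}$, which is at most $n^{-\beta(\alpha)}$. Hence $\omega\asymp n^{-\beta(\alpha)}$, and Theorem 4.1 gives (a). Part (b) follows in the same way from the last sentence of each lemma. ∎

## 7 Example

The families of Theorem 6.1 are very large, but the square-root law already fails with four base arms. Suppose that a baseline feature $0$ is always on, together with two of three treatments.

**Proposition 7.1.** *For $\mathcal M=\{\{0,1,2\},\{0,1,3\},\{0,2,3\}\}$, the gap $\mu(0)-\mu(1)$ has frontier $\beta\equiv1/6$ on $[0,\frac12]$.*

For this gap there is no trade-off. Regret $O(\sqrt n)$ already gives the best order of error, and $\alpha=\frac12$ is the only Pareto optimal level.

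## 8 Conclusion

With independent Bernoulli rewards, the square-root law describes exactly the spanned gaps. For budgets above $n^{7/9}$, the other gaps have every frontier that Theorem 5.1 permits.

Our results concern exponents for a fixed family. We do not control the constants, and we make no claim of computational efficiency. Two classification problems remain open. We do not know which profiles occur in the region $\alpha>2/9$, $\psi(\alpha)<\beta\le1/6$, although Theorem 6.1(b) and Proposition 7.1 give some. Also, Theorem 6.1 prescribes the frontier of one gap. By Theorem 4.1, the frontier for the largest error over several gaps is the minimum of their frontiers. We do not know which profiles arise when the minimum runs over all estimable gaps.

## A Analysis of Algorithm 1

A *test polynomial* is a univariate polynomial whose degree and coefficients are bounded by constants. Given a pair $(\mu,\mu')$, write

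$$
x_e(f)=f(\mu(e))-f(\mu'(e)).
$$

**Lemma A.1.** *We have $\|P_{\mu,M}-P_{\mu',M}\|\asymp D_M(\mu,\mu')$, and $|\sum_{e\in M}x_e(f)|\lesssim D_M(\mu,\mu')$ for every test polynomial $f$.*

*Proof.* The count $Y$ on $M$ satisfies $\mathbb E(1+z)^Y=\prod_{e\in M}(1+\mu(e)z)$. So $P_{\mu,M}$ is an invertible linear image of the elementary symmetric functions of $(\mu(e))_{e\in M}$. By Newton's identities, these functions are polynomials in the first $m$ power sums, and every power sum is a polynomial in them. Polynomials are Lipschitz on bounded sets. ∎

**Lemma A.2.** *For $0<\lambda\le1$, let $\mu^\lambda=\frac12+\lambda(\mu-\frac12)$. There is $C_1\ge1$ such that, if $(\mu,\mu')$ is $\kappa$-confusable, then $(\mu^\lambda,\mu'^\lambda)$ is $C_1\lambda\kappa$-confusable. Hence, for $\kappa\ge1$, every $\kappa$-confusable pair satisfies $|c^\top(\mu-\mu')|\le C_1\kappa\,\omega(n,R)$.*

*Proof.* All super arms have the same size, so $\Delta_M(\mu^\lambda)=\lambda\Delta_M(\mu)$. The polynomial $(\frac12+\lambda(t-\frac12))^r$ is a constant plus $\lambda$ times a test polynomial. Thus $D_M(\mu^\lambda,\mu'^\lambda)\lesssim\lambda D_M(\mu,\mu')$, which gives the first claim. For the second, take $\lambda=1/(C_1\kappa)$. ∎

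### A.1 Proof of Theorem 4.1: Lower Bound

Take a pair attaining $\omega$, and shrink it by a constant $\lambda\le\frac12$. Every count now has probability at least $4^{-m}$. Bounding KL divergence by $\chi^2$ divergence, the two lemmas give

$$
\mathrm{KL}(P_{\mu^\lambda,M},P_{\mu'^\lambda,M})\lesssim\lambda\big(1/n+\Delta_M(\mu^\lambda)/R\big).
$$

By Fact E.1, for a policy with regret at most $R$, the divergence between the two laws of the history is $O(\lambda)$. For small $\lambda$ it is at most $\frac12$. The two values of the gap differ by $\lambda\omega$, so the error is at least $\lambda\omega/4$ on one of the two instances. ∎

### A.2 Proof of Theorem 4.1: Upper Bound

Draw an infinite sequence of counts for each super arm in advance. Let $S_{M,s}=s(\hat P_{M,s}-P_{\mu,M})$, where $\hat P_{M,s}$ is the empirical distribution of the first $s$ counts. For $s_0>0$, put

$$
V_M(s_0)=\sup_{s\ge1}\frac{\|S_{M,s}\|}{\sqrt s\,(s/s_0+s_0/s)^{1/4}}.
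$$

Doob's and Hoeffding's inequalities give $\mathbb E\max_{s\le2^{l+1}}\|S_{M,s}\|^8\lesssim2^{4l}$. Summing over dyadic ranges, we get

$$
\mathbb EV_M(s_0)^8\lesssim\sum_{l\ge0}(2^l/s_0+s_0/2^l)^{-2}\lesssim1 .
$$

Let $n_M=(1/n+\Delta_M/B)^{-1}$ and $V=1+C\max_M\max\{V_M(n),V_M(n_M)\}$. Then $\mathbb EV^8\lesssim1$. For a suitable constant $C\ge1$, the average $\bar Y_{M,s}$ of the first $s\le n$ counts satisfies

$$
s|\bar Y_{M,s}-\bar\mu_M|\le V(sn)^{1/4}.
$$

Since $B\ge\sqrt n$, the right side is at most $VB$. By the inequality $z\le B/2+8z^4/B^3$, it is also at most $B/2+8V^4sB/n$. So the index $I_{M,s}=\bar Y_{M,s}+B/s$ satisfies

$$
\frac B{2s}-\frac{8V^4B}n\le I_{M,s}-\bar\mu_M\le\frac{2VB}s. \tag{1}
$$

Let $N_M$ now denote the final number of plays. If $N_M\ge2$, compare $M$ with an optimal super arm at the last play of $M$. By (1), $\Delta_M(N_M-1)\le10V^4B$. Taking expectations shows that the regret is $O(B)$. We also obtain $N_M\lesssim V^4n_M$.

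Next, consider the last play of the most played super arm. By (1), its index at that time is at most $\max_{M'}\bar\mu_{M'}+O(VB/n)$. Every $M$ then has an index that is no larger, and at most $N_M$ plays. Hence $B/(2N_M)\le\Delta_M+O(V^4B/n)$, that is, $n_M\lesssim V^4N_M$.

These two bounds and the definition of $V_M(n_M)$ give $N_M\|\hat P_M-P_{\mu,M}\|^2\lesssim V^4$ for all $M$. By the choice of $\hat\mu$, the same holds with $\hat\mu$ in place of $\mu$. Therefore

$$
D_M(\mu,\hat\mu)^2\lesssim V^4/N_M\lesssim V^8/n_M .
$$

So $(\mu,\hat\mu)$ is $O(V^8)$-confusable for the budget $B$. Lemma A.2 gives $\mathbb E|c^\top(\hat\mu-\mu)|\lesssim\omega(n,B)$. ∎

## B Analysis of Pareto Frontiers

### B.1 Proof of Theorem 5.1

Let $g(s,t)=-\log\omega(e^s,e^t)$ for $s,t\ge0$. This function is finite and nondecreasing in each variable. By Lemma A.2, it changes by $O(1)$ over bounded distances.

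By Fact E.2, there is a nontrivial identity $\sum c_{ijl}\,n^iR^j\omega^l=0$. At each point, its two largest terms are within a constant factor of each other in absolute value. So two distinct exponent triples satisfy

$$
(l-l')\,g(s,t)=(i-i')s+(j-j')t+O(1). \tag{2}
$$

Let $\Lambda$ be the finite set of linear functions $((i-i')s+(j-j')t)/(l-l')$ with $l\ne l'$. Cut the quadrant into closed sectors along the zero lines of the following functions:

- the differences of distinct members of $\Lambda$;
- the functions $(i-i')s+(j-j')t$ arising from distinct triples with $l=l'$.

Fix a sector $\Sigma$, and take $w$ deep in its interior. On $w+\Sigma$, all the cutting functions exceed any prescribed constant in absolute value. There (2) forces $g$ to be within a fixed constant of exactly one member of $\Lambda$, and this member is the same at any two points at distance at most $1$. Since $w+\Sigma$ is convex, one member serves throughout. Translating back, we get $g=ps+qt+O(1)$ on $\Sigma$, with $p,q$ rational.

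Monotonicity gives $p,q\ge0$. The functions for adjacent sectors differ by $O(1)$ on their common ray, so they agree there. Setting $t=(1-\alpha)s$ and applying Theorem 4.1 shows that the frontier exists and is a profile.

Suppose that the gap is spanned and that $R\le n$. Every confusable pair has $|c^\top(\mu-\mu')|\lesssim\max_MD_M\lesssim R^{-1/2}$. For the reverse bound, some super arm $M_0$ omits one of the two arms of the gap, say $e$, since otherwise $c$ would be orthogonal to the span. Take $\mu=\frac14+\frac12\theta_{M_0}$, and obtain $\mu'$ by increasing $\mu(e)$ by $\frac12R^{-1/2}$. Every super arm containing $e$ has $\Delta_M(\mu)\ge\frac12$, so the pair is $O(1)$-confusable. Hence $\omega\asymp R^{-1/2}$.

If the gap is not spanned, choose $z$ orthogonal to every $\theta_M$ with $c^\top z\ne0$. For $\mu=\frac12+\eta z$ and $\mu'=\frac12-\eta z$, we have $x_e(f)=2\eta f'(\frac12)z_e+O(\eta^3)$. So $D_M\lesssim\eta^3$ for all $M$, and $\omega\gtrsim n^{-1/6}$. ∎

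### B.2 Proof of Lemma 6.3

For $r\ge3$, the single form $h_1^r$ computes $n^{-1/(2r)}$ if it is free, and $R^{-1/(2r)}$ if it is costly.

Suppose that two programs on disjoint variables compute $F$ and $F'$, with outputs $g$ and $g'$. We combine them using new variables and new free forms.

- **Minimum.** Add $y(y^2+z^2-g^2)$ and $y(y^2+z'^2-g'^2)$, with output $y$. Feasibility gives $|y|^3\le|y|g^2+\varepsilon_1$, so $|y|\lesssim|g|+n^{-1/6}\lesssim F$. Likewise $|y|\lesssim F'$. When $g=F$, $g'=F'$ and $y=\min\{F,F'\}$, both forms vanish for suitable $z,z'$.
- **Maximum.** Add $y(y^2+z^2-g^2-g'^2)$ and argue in the same way.
- **Geometric means.** Put $y_0=g$ and $y_l=g'$, and add $y_i(y_i^2-y_{i-1}y_{i+1})$ for $0<i<l$. At a feasible point, $Y_i=\max\{|y_i|,n^{-1/6}\}$ satisfies $Y_i^2\le2Y_{i-1}Y_{i+1}$. Thus $\log Y_i+\frac12i^2\log2$ is convex in $i$, and $Y_i\lesssim F^{1-i/l}F'^{\,i/l}$. The geometric progression from $F$ to $F'$ makes all the new forms vanish.

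In each case the chosen new coordinates are at most $\max\{F,F'\}$, so the requirement $\|h\|\lesssim n^{-\gamma}$ is preserved.

Geometric means now compute $n^{-q}$ and $R^{-q}$ for every rational $q\in(0,\frac16]$. The program for $n^{-q}$ has only free forms. Relabelling them as costly proves the last sentence of the lemma. One more geometric mean computes $n^{-p}R^{-q}$ whenever $0<p+q\le\frac16$.

Next let $q'\in(\frac16,\frac14]$ be rational, and let $g$ be the output of a program computing $R^{-(3q'/2-1/4)}$. Add the costly form $z$ and the free form $y^3-zg^2$. Feasibility gives $|y|^3\lesssim R^{-3q'}+n^{-1/2}$. The choice $z=\varepsilon_2$ and $y=\max\{R^{-q'},n^{-1/6}\}$ is feasible. So this maximum is computable.

Now consider a piece $p+q(1-\alpha)$ of $\beta$. At any point of that piece, the assumed bound on $\beta$ gives

$$
6p+4q\le\frac p{\beta(\alpha)}+\frac{q(1-\alpha)}{\beta(\alpha)}=1 .
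$$

If $p+q>\frac16$, then $p<\frac16$, the number $q'=q/(1-6p)$ lies in $(\frac16,\frac14]$, and

$$
\max\{n^{-p}R^{-q},n^{-1/6}\}=(n^{-1/6})^{6p}\max\{R^{-q'},n^{-1/6}\}^{1-6p}.
$$

So the left side is computable for every piece of $\beta$. By Fact E.3 and $\beta\le\frac16$, minima and maxima of these functions give $n^{-\beta(\alpha)}$ at $R=n^{1-\alpha}$. ∎

### B.3 Proof of Proposition 7.1

The vector $(-2,1,1,1)$ is orthogonal to all super arms, so the gap is not spanned and $\beta\le\frac16$.

Conversely, let $\sqrt n\le R\le n$ and take a confusable pair. Put $\ell_e=\mu(e)-\mu'(e)$, $z_e=(\mu(e)+\mu'(e))/2$ and $\varepsilon=\max_MD_M\lesssim n^{-1/4}$. The three super arms give

$$
x_2(f)=x_1(f)+O(\varepsilon),\quad x_3(f)=x_1(f)+O(\varepsilon),\quad x_0(f)=-2x_1(f)+O(\varepsilon).
$$

It therefore suffices to show $|\ell_1|\lesssim n^{-1/6}$.

Suppose $|\ell_1|\ge Cn^{-1/6}$ with $C$ large. By Lemma D.1, the means $\mu(1),\mu(2),\mu(3)$ agree within $O(\varepsilon/|\ell_1|)$, which bounds every $\Delta_M$. Thus $\varepsilon^2\lesssim1/n+\varepsilon/(|\ell_1|R)$, and so $\varepsilon\lesssim n^{-1/2}/|\ell_1|\le\ell_1^2/C^3$.

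For $f(t)=(t-z_1)^2$ we have $x_e(f)=2\ell_e(z_e-z_1)$. Hence $|z_e-z_1|\lesssim|\ell_1|/C^3$ for all $e$. For $f(t)=(t-z_1)^3$ we have $x_e(f)=\ell_e^3/4+3\ell_e(z_e-z_1)^2$. The sum of this over any super arm is $-\frac32\ell_1^3(1+O(C^{-3}))$. On an optimal super arm the sum is $O(n^{-1/2})$, which proves the claim. ∎

## C Construction of the Bandit Structure

This appendix proves Lemma 6.4.

### C.1 The Family

**Polynomials.** Fix an integer $k\ge4$ that is at least the degree of every form and satisfies $(k+1)\gamma\ge\frac12$. Let $\mathcal P$ be the space of polynomials on $\mathbb R^K$ of degree at most $k$. Each form $Q$ defines a differential operator $Q(\partial)$. Put

$$
\mathcal P_1=\{P\in\mathcal P:Q(\partial)P=0\text{ for all free }Q\},\qquad
\mathcal P_2=\{P\in\mathcal P_1:Q(\partial)P=0\text{ for all costly }Q\}.
$$

Both spaces contain the constants.

**Blocks.** Choose finite sets $G_1,\dots,G_J\subset\mathbb Z^K$ with two properties.

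- **(G1)** No nonzero polynomial of degree at most $k^2$ vanishes on any one of the sets $G_j$. In particular, $|G_j|\ge4$.
- **(G2)** Every nonconstant $P\in\mathcal P$ is injective on some $G_j$.

Such sets exist. Take $J=\dim\mathcal P-1$ sets with $\binom{K+k^2}K$ points each. Property (G1) asks that a determinant be nonzero for each set. Property (G2) holds if, for every choice of one pair $a_j,b_j$ from each set, the $J$ functionals $P\mapsto P(a_j)-P(b_j)$ are linearly independent. This again asks that finitely many determinants be nonzero. Each determinant is a nonzero polynomial in the coordinates of the points, so some integer choice works.

Add $G_0=\{0,\mathbf e_1\}$, where $\mathbf e_1$ is the first unit vector. Let $E_j$ be the set of ordered pairs $ab$ of distinct points of $G_j$. Let $I$ be the disjoint union of $E_0,\dots,E_J$ and one more index $*$. For a function $H$ on $\mathbb R^K$, define $\delta H\in\mathbb R^I$ by

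$$
(\delta H)_{ab}=H(a)-H(b),\qquad(\delta H)_*=0 .
$$

The all-ones vector $\mathbf 1$ is orthogonal to every $\delta H$.

**Tests.** For $j\ge1$, let $W_j$ consist of the vectors $y$ supported on $E_j$ such that

$$
\sum_{ab}y_{ab}P(a)=\sum_{ab}y_{ab}P(b)=0\qquad\text{for all }P\in\mathcal P_1 .
$$

Let $W_j'$ consist of the vectors in $W_j$ that are antisymmetric, meaning $y_{ab}=-y_{ba}$. Among antisymmetric vectors on $E_j$, the space $W_j'$ is the orthogonal complement of the restriction of $\delta\mathcal P_1$.

Choose finite sets $Y_0,Y_j,Y_j'\subset\mathbb Z^I$, each containing $0$, that span $(\delta\mathcal P_2+\mathbb R\mathbf 1)^\perp$, $W_j$ and $W_j'$ respectively. This is possible because these subspaces are rational. All the chosen vectors are orthogonal to $\mathbf 1$.

**Arms.** Let the integer $L$ exceed the absolute value of every coordinate of every sum

$$
y=y_0+\sum_{j=1}^J(y_j+y_j'),\qquad y_0\in Y_0,\ y_j\in Y_j,\ y_j'\in Y_j'. \tag{3}
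$$

The base arms are $2L$ copies of each index in $I$. Let $\bullet$ be the first copy of $*$. A set $M$ is a super arm if it contains $L+y(i)$ copies of each index $i$ for some sum (3), where we require $y_0=0$ when $\bullet\notin M$. Every super arm has size $m=L|I|$.

The gap is between the first copy of $(\mathbf e_1,0)\in E_0$ and $\bullet$.

### C.2 Lower Bound on $\omega$

Take a feasible $h$ with $h_1=F$ and $\|h\|\lesssim n^{-\gamma}$. On every copy of $ab$, set

$$
\mu=\tfrac12+h^\top a,\qquad\mu'=\tfrac12+h^\top b .
$$

Set $\mu=\mu'=\frac14$ on $\bullet$, and $\mu=\mu'=\frac12$ on the other copies of $*$. The two values of the gap differ by $F$.

Let $f$ be a test polynomial and put $H(a)=f(\frac12+h^\top a)$. A super arm with vector $y$ in (3) has $\sum_{e\in M}x_e(f)=\langle y,\delta H\rangle$.

Let $T$ be the Taylor polynomial of $H$ at $0$ of degree $k$. On the blocks, $H-T=O(\|h\|^{k+1})=O(\varepsilon_1)$. Since $T$ is a polynomial in $h^\top a$, the polynomial $Q(\partial)T$ equals $Q(h)$ times a polynomial with bounded coefficients. As $\mathcal P$ is finite-dimensional, $T$ lies within $O(\varepsilon_1)$ of $\mathcal P_1$ and within $O(\varepsilon_2)$ of $\mathcal P_2$.

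If $\bullet\notin M$, then $y\perp\delta\mathcal P_1$, so $D_M\lesssim\varepsilon_1$. If $\bullet\in M$, then $y\perp\delta\mathcal P_2$, so $D_M\lesssim\varepsilon_2$. In the second case $\Delta_M(\mu)\ge\frac18$ for large $n$, because all other arms have mean $\frac12+o(1)$ and some super arm omits $\bullet$. The pair is therefore $O(1)$-confusable, and $\omega\gtrsim F$.

### C.3 Upper Bound on $\omega$

Let $(\mu,\mu')$ be confusable. We write $\mu_i$, $\mu'_i$ and $x_i(f)$ for the values on the first copy of $i\in I$, and regard them as vectors in $\mathbb R^I$. The letter $f$ always denotes a test polynomial. The constant $C$ is chosen last, larger than the implied constants require.

**Step 1: a block with well-separated values.** Every super arm has $D_M\lesssim\varepsilon_2$. Comparing super arms with $y=0$ that differ in one copy shows that $x_e(f)$ agrees within $O(\varepsilon_2)$ across the copies of each index. The vectors $L\mathbf 1+y_0$ span $(\delta\mathcal P_2)^\perp$, so

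$$
\operatorname{dist}(x(f),\delta\mathcal P_2)\lesssim\varepsilon_2. \tag{4}
$$

In particular, $\mu-\mu'=\delta P+O(\varepsilon_2)$ for some $P\in\mathcal P_2$. The two values of the gap differ by $P(\mathbf e_1)-P(0)+O(\varepsilon_2)$, and $\varepsilon_2\le n^{-1/4}\le F$. Put

$$
\rho=\max_{j\ge1}\ \min_{ab\in E_j}|P(a)-P(b)| .
$$

By (G2), homogeneity and compactness, $\rho\asymp\|\delta P\|$. In particular $\rho\lesssim1$ and $|P(\mathbf e_1)-P(0)|\lesssim\rho$. For the first upper bound of the lemma, we may thus assume that $\rho\ge Cn^{-1/6}$ and that at least one of the following holds:

$$
\text{(I)}\ \ \rho\ge nR^{-3/2},\qquad\qquad\text{(II)}\ \ \rho\ge Cn^{1/6}R^{-1/3}.
$$

Fix a block $j$ attaining $\rho$. From now on, all pairs $ab$ belong to $E_j$. Each copy of such a pair has $|\mu-\mu'|\asymp\rho$.

**Step 2: averaging opposite pairs.** By (4), $x_{ab}(f)+x_{ba}(f)=O(\varepsilon_2)$. Lemma D.1 gives

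$$
\mu_{ab}=\mu'_{ba}+O(\varepsilon_2/\rho). \tag{5}
$$

Put $u_{ab}=(\mu_{ab}+\mu'_{ba})/2$ and $\xi_{ab}(f)=f(u_{ab})-f(u_{ba})$. We claim that

$$
\tfrac12\big(x_{ab}(f)-x_{ba}(f)\big)=\xi_{ab}(f)+O(\varepsilon_2^2/\rho). \tag{6}
$$

Write $\mu_{ab}=u_{ab}+\eta$ and $\mu'_{ab}=u_{ba}+\eta'$. Then $\eta,\eta'=O(\varepsilon_2/\rho)$ by (5). Taking $f(t)=t$ in $x_{ab}(f)+x_{ba}(f)=O(\varepsilon_2)$ gives $\eta-\eta'=O(\varepsilon_2)$.

There is a polynomial $g$ with bounded coefficients such that $\frac12(f(u+\eta)+f(u-\eta))=f(u)+\eta^2g(u,\eta)$. The error in (6) is therefore

$$
\eta^2g(u_{ab},\eta)-\eta'^2g(u_{ba},\eta')=O\big(|\eta^2-\eta'^2|+\eta^2\rho\big)=O(\varepsilon_2^2/\rho),
$$

as claimed. Together with (4), this shows that on $E_j$,

$$
\operatorname{dist}(\xi(f),\delta\mathcal P_2)\lesssim\varepsilon_2,\qquad u_{ab}-u_{ba}=P(a)-P(b)+O(\varepsilon_2). \tag{7}
$$

**Step 3: the tests in this block cost almost no regret.** We show that on $E_j$,

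$$
\operatorname{dist}(\xi(f),\delta\mathcal P_1)\lesssim\varepsilon_1. \tag{8}
$$

Let $M^*$ be optimal for $\mu$, and fix a decomposition (3) for it. Let $Z$ be $Y_j$ or $Y_j'$. Let $\mathcal N$ consist of all sets obtained from $M^*$ by replacing its summand from $Z$ with any element of $Z$, and choosing the copies of the indices in $E_j$ anew. All other arms are kept, so every member of $\mathcal N$ is a super arm.

Put $\varepsilon=\max_{M\in\mathcal N}D_M$. Comparing members of $\mathcal N$ shows that $x_e(f)$ agrees within $O(\varepsilon)$ across the copies of each $ab$, and that

$$
\langle y,x(f)\rangle=O(\varepsilon)\qquad\text{for all }y\in Z. \tag{9}
$$

By Lemma D.1, the means $\mu$ of the copies of $ab$ agree within $O(\varepsilon/\rho)$. Since $M^*$ is optimal, every $M\in\mathcal N$ has $\Delta_M(\mu)\lesssim\varepsilon/\rho+\max_{y\in Z}|\langle y,\mu\rangle|$. Confusability now gives

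$$
\varepsilon^2\lesssim\frac1n+\frac1R\Big(\frac\varepsilon\rho+\max_{y\in Z}|\langle y,\mu\rangle|\Big). \tag{10}
$$

*Case (I).* Take $Z=Y_j'$. For $y\in Z$, antisymmetry and (5) give

$$
\langle y,\mu\rangle=\tfrac12\sum_{ab}y_{ab}(\mu_{ab}-\mu_{ba})=\tfrac12\langle y,\delta P\rangle+O(\varepsilon_2/\rho)=O(\varepsilon_2/\rho).
$$

Also $\varepsilon\lesssim\varepsilon_2$. So (10) gives $\varepsilon^2\lesssim1/n+R^{-3/2}/\rho\lesssim1/n$.

*Case (II).* Take $Z=Y_j$. Here $\rho^3\ge C^3\sqrt n/R\ge C^3\varepsilon_2$. Every $\delta H$ sums to zero around a directed triangle, so (7) allows us to apply Lemma D.2 with tolerance $O(\varepsilon_2)$. By that lemma and (5), there is $\tau$ such that, up to errors much smaller than $\rho$, one of the following holds for all $ab$:

$$
(\mu_{ab},\mu'_{ab})\approx(\tau+P(a),\ \tau+P(b))\qquad\text{or}\qquad(\mu_{ab},\mu'_{ab})\approx(\tau-P(b),\ \tau-P(a)).
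$$

Consider the first alternative. For four distinct points $a,a',b,b'$, the vector with entries $+1$ at $ab$ and $a'b'$, and $-1$ at $ab'$ and $a'b$, lies in $W_j$. By (9), the quadruples

$$
(\mu_{ab},\ \mu_{a'b'},\ \mu'_{a'b},\ \mu'_{ab'})\qquad\text{and}\qquad(\mu_{ab'},\ \mu_{a'b},\ \mu'_{ab},\ \mu'_{a'b'})
$$

have their first four power sums within $O(\varepsilon)$. Entries in different positions are at least $\rho/2$ apart. By Lemma D.1, entries in the same position agree within $O(\varepsilon/\rho^3)$. Up to this error, $\mu_{ab}$ depends only on $a$, and $\mu'_{ab}$ depends only on $b$.

By (9) and the definition of $W_j$, there are $S,S'\in\mathcal P_1$ with $\mu_{ab}-\mu'_{ab}=S(a)+S'(b)+O(\varepsilon)$. Subtracting the equations for $ab$ and $a'b$ gives $\mu_{ab}-\mu_{a'b}=S(a)-S(a')+O(\varepsilon/\rho^3)$. Hence $\mu_{ab}-S(a)$ is constant up to $O(\varepsilon/\rho^3)$. Under the second alternative, the same argument with the two indices exchanged shows that $\mu_{ab}-S'(b)$ is constant up to this error.

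Either way, $\langle y,\mu\rangle=O(\varepsilon/\rho^3)$ for $y\in Z$. So (10) gives $\varepsilon^2\lesssim1/n+\varepsilon/(\rho^3R)\lesssim1/n+\varepsilon/\sqrt n$.

In both cases $\varepsilon\lesssim\varepsilon_1$, and so $\langle y,x(f)\rangle=O(\varepsilon_1)$ for all $y\in Y_j'$. Each of (I) and (II) also implies $\varepsilon_2^2/\rho\lesssim\varepsilon_1$. By (6), $\langle y,\xi(f)\rangle=O(\varepsilon_1)$ for all $y\in Y_j'$. Since $\xi(f)$ is antisymmetric, this proves (8).

**Step 4: recovering feasible points of the program.** By (8), there is $\tilde P\in\mathcal P_1$ with

$$
u_{ab}-u_{ba}=\tilde P(a)-\tilde P(b)+O(\varepsilon_1).
$$

By (7) and (G1), the polynomial $\tilde P-P$ is within $O(\varepsilon_2)$ of a constant. Since $\rho^3\ge C^3\varepsilon_1$, we may apply Lemma D.2 with tolerance $O(\varepsilon_1)$. It gives a number $\tau$ such that either $u_{ab}=\tau+\tilde P(a)+O(\varepsilon_1/\rho^2)$ for all $ab$, or $u_{ab}=\tau-\tilde P(b)+O(\varepsilon_1/\rho^2)$ for all $ab$.

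Fix $o\in G_j$ and a form $Q$ of degree $r$, and put $H=(\tilde P-\tilde P(o))^r$. Take $f(t)=(t-\tau-\tilde P(o))^r$ in the first alternative and $f(t)=(t-\tau+\tilde P(o))^r$ in the second. This is a test polynomial, and

$$
\xi(f)=\pm\,\delta H+O(\varepsilon_1)\qquad\text{on }E_j. \tag{11}
$$

For $r=1$, this is the definition of $\tilde P$. For $r\ge3$, the error is $O(\rho^{r-1}\varepsilon_1/\rho^2)=O(\varepsilon_1)$. This is why forms of degree two are excluded.

Suppose that $Q$ is free. By (8) and (11), the values of $H$ on $G_j$ are within $O(\varepsilon_1)$ of those of a member of $\mathcal P_1$. Since $\deg H\le k^2$, property (G1) gives the same bound for the coefficients. Applying $Q(\partial)$ and evaluating at $o$, we obtain

$$
r!\,Q(\nabla\tilde P(o))=(Q(\partial)H)(o)=O(\varepsilon_1).
$$

If $Q$ is costly, the same argument with (7) in place of (8) gives $Q(\nabla\tilde P(o))=O(\varepsilon_2)$.

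By homogeneity, a fixed positive multiple of $\nabla\tilde P(o)$ is feasible. So $|\partial_1\tilde P(o)|\lesssim F$ for every $o\in G_j$. By (G1), the coefficients of $\partial_1\tilde P$ are $O(F)$. Hence $|\tilde P(\mathbf e_1)-\tilde P(0)|\lesssim F$, and the two values of the gap differ by $O(F+\varepsilon_2)=O(F)$. This proves the first upper bound.

Finally, suppose that there are no free forms. For the second upper bound we may assume $\rho\ge CR^{-1/6}$. Step 2 is unchanged. We omit Step 3 and run Step 4 with $\varepsilon_2$ in place of $\varepsilon_1$, using (7) in place of (8). ∎

## D Proof of Technical Lemmas

**Lemma D.1.** *Fix $r$. Let $u_1,\dots,u_r$ and $v_1,\dots,v_r$ lie in $[0,1]$, and suppose that their first $r$ power sums agree within $\varepsilon$. Then $\prod_l|u_i-v_l|\lesssim\varepsilon$ for every $i$. In particular:*

- *if $x_e(f)-x_{e'}(f)=O(\varepsilon)$ for $f(t)=t,t^2$, then $|\mu(e)-\mu'(e)|\,|\mu(e)-\mu(e')|\lesssim\varepsilon$;*
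- *if $x_e(f)+x_{e'}(f)=O(\varepsilon)$ for $f(t)=t,t^2$, then $|\mu(e)-\mu'(e)|\,|\mu(e)-\mu'(e')|\lesssim\varepsilon$.*

*Proof.* By Newton's identities, the coefficients of $\prod_l(t-u_l)$ and $\prod_l(t-v_l)$ agree within $O(\varepsilon)$. Evaluate both at $t=u_i$. The two special cases have $r=2$. ∎

**Lemma D.2.** *Let $G$ be a fixed finite set with $|G|\ge4$, and let $0<\rho\lesssim1$. Let $s:G\to\mathbb R$ satisfy $|s_a-s_b|\ge\rho/2$ for $a\ne b$. Suppose that numbers $u_{ab}\in[0,1]$ satisfy*

$$
|u_{ab}-u_{ba}-(s_a-s_b)|\le\varepsilon,\qquad
|u_{ab}^r+u_{bo}^r+u_{oa}^r-u_{ba}^r-u_{ob}^r-u_{ao}^r|\le\varepsilon
$$

*for all distinct $a,b,o$ and $r=1,2,3$. If $\varepsilon/\rho^3$ is sufficiently small, there is $\tau$ such that either $u_{ab}=\tau+s_a+O(\varepsilon/\rho^2)$ for all $a\ne b$, or $u_{ab}=\tau-s_b+O(\varepsilon/\rho^2)$ for all $a\ne b$.*

*Proof.* Put $\tau^+_{ab}=u_{ab}-s_a$ and $\tau^-_{ab}=u_{ab}+s_b$. Both are symmetric in $a,b$ up to $\varepsilon$. For a triangle $a,b,o$, consider the array

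$$
\begin{array}{cccc}
(+)&u_{ab}-u_{ao}&u_{bo}-u_{ba}&u_{oa}-u_{ob}\\
(-)&u_{ab}-u_{ob}&u_{bo}-u_{ao}&u_{oa}-u_{ba}.
\end{array}
$$

By Lemma D.1, $u_{ab}$ is within $O(\varepsilon^{1/3})$ of one of $u_{ba},u_{ao},u_{ob}$. It is far from $u_{ba}$, so the first column contains an entry of size $O(\varepsilon^{1/3})$. The same holds for the other columns. Some row therefore contains two such entries. Each row sums to $O(\varepsilon)$, so all three entries of that row are $O(\varepsilon^{1/3})$. Call the sign of this row the *type* of the triangle.

On a triangle of type $\pm$, the function $\tau^\pm$ is constant up to $O(\varepsilon^{1/3})$, which is much smaller than $\rho$. The three numbers $u_{ba},u_{ob},u_{ao}$ are therefore at least $\rho/3$ apart. A second use of Lemma D.1 shows that the entries of the row are $O(\varepsilon/\rho^2)$. So $\tau^\pm$ is constant on the triangle up to $O(\varepsilon/\rho^2)$.

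Now take four points. Any two of their four triangles share an edge, so triangles of the same type have the same constant up to $O(\varepsilon/\rho^2)$. If both types occur, at least three edges lie in a triangle of each type. Two of these edges, say $ab$ and $ao$, share a vertex. Since $\tau^-_{ab}-\tau^+_{ab}=s_a+s_b$, we get $s_a+s_b=s_a+s_o+O(\varepsilon/\rho^2)$. This contradicts $|s_b-s_o|\ge\rho/2$.

Hence triangles that share an edge have the same type and, up to $O(\varepsilon/\rho^2)$, the same constant. Any two triangles are joined by a chain of at most three such steps. ∎

## E Existing Technical Results

**Fact E.1** (Lattimore and Szepesvári, 2020, Lemma 15.1; Le Cam's two-point bound). For any policy, the KL divergence between the laws of the history under $\mu$ and $\mu'$ equals $\sum_M\mathbb E_\mu[N_M]\,\mathrm{KL}(P_{\mu,M},P_{\mu',M})$. If it is at most $\frac12$, then the total variation distance is at most $\frac12$ by Pinsker's inequality. Every estimator then has expected error at least $|c^\top(\mu-\mu')|/4$ under one of the two instances.

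**Fact E.2** (Bochnak, Coste and Roy, 1998, Chapter 2). A real function whose graph is defined by a first-order formula in polynomial inequalities is semialgebraic. The graph of a semialgebraic function lies in the zero set of a nonzero polynomial.

**Fact E.3** (Ovchinnikov, 2002). A continuous function on a closed interval with finitely many affine pieces is a maximum of minima of the affine functions that define those pieces.
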